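# Minimizing Maximum Dissatisfaction on Disjoint Out-Paths for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items are to be allocated to $k$ agents who share a preference graph. An agent is dissatisfied with every item that it neither receives nor dominates by a better item. Chiarelli et al. asked whether the maximum dissatisfaction can be minimized efficiently when the graph is a disjoint union of out-paths, and left this open even for three paths. We show that the optimal value can be computed in polynomial time for any number of paths and agents. The reason is an exact characterization. If no path has more than $k$ vertices, and both $k$ and the required satisfaction exceed an absolute constant, then a single counting inequality decides feasibility. The proof turns the joint mixability theorem of Wang and Wang into an exact partition theorem for intervals of integers, using an algebraic absorber. The constant is not explicit, and the algorithm returns the optimal value rather than an allocation.

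## 1 Introduction

Agents who share a set of items can often agree that one item is better than another without agreeing on numerical values. Chiarelli, Dallard, Darmann, Lendl, Milanič, Muršič and Pferschy [3] describe such a consensus by a directed acyclic graph on the items. The *satisfaction* of an agent is the number of items reachable from those it receives, and its *dissatisfaction* is the number of remaining items. The problem CG Min-Max Dissatisfaction asks to make the largest dissatisfaction small. It is NP-hard for three agents. It is polynomial for two agents, for width two, for collections of out-stars, and for out-forests with a constant number of agents [3].

A basic case is missing from this list. Suppose the items come in categories, with a ranking inside each category and no comparisons between categories. The graph is then a disjoint union of out-paths. For an unbounded number $k$ of agents, [3] solves two paths, and three paths with at least $k$ vertices each. It poses the general case as an open problem. It also points to three paths of arbitrary lengths as the obstacle to removing $k$ from the parameter in its algorithm for modular partitions. By contrast, the *total* dissatisfaction can be minimized in linear time on all polyforests [4].

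A path with $a$ vertices offers the satisfaction values $1,\dots,a$. We must therefore distribute several intervals of integers among $k$ agents, giving each agent at most one number from each interval. Equal sums have been studied for a single interval without this restriction [13], and for intervals that all have length $k$ [1]. With arbitrary multisets in place of intervals, the problem is strongly NP-complete already for three multisets [5].

The fractional problem is well understood. Wang and Wang [14] determined when distributions with decreasing densities can be coupled so that their sum is constant; see also Zimin [15]. Related theorems for three distributions on the integers are due to Norin [9] and Pebody [10]. These results do not yield allocations. In our setting each number is available only once per path, and a tight instance leaves no room for rounding.

### 1.1 Our contribution

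We settle the complexity of the out-path problem.

**Theorem 1.** *CG Min-Max Dissatisfaction can be decided in polynomial time if the preference graph is a disjoint union of out-paths. The number of agents, the number of paths and their lengths are all part of the input.*

This rests on a characterization. Write $\operatorname{succ}[v]$ for the set of vertices reachable from $v$, including $v$.

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Let $k,T\ge N_0$ be integers, and let $G=(V,A)$ be a disjoint union of out-paths with at most $k$ vertices each. Then some allocation gives each of $k$ agents satisfaction at least $T$ if and only if*
$$\sum_{v\in V}\min\{|\operatorname{succ}[v]|,\,T\}\ \ge\ kT. \tag{1}$$

The bound on the path lengths loses no generality (Observation 4). When no single item is worth more than the average share, the egalitarian and utilitarian objectives are compatible.

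**Corollary 3.** *Let $G$ and $k\ge N_0$ be as in Theorem 2, and put $S=\sum_v|\operatorname{succ}[v]|$. Suppose $\lfloor S/k\rfloor\ge N_0$ and no path has more than $\lfloor S/k\rfloor$ vertices. Then the optimal maximum dissatisfaction is $|V|-\lfloor S/k\rfloor$. It is attained by an allocation that also minimizes the total dissatisfaction.*

Section 3 proves an exact partition theorem for intervals. It follows the absorption method [11], and the use of an algebraic template with local exchanges is inspired by Keevash [7]. Müyesser and Pokrovskiy [8] proved related matching theorems in finite groups. Over the integers, the ends of the intervals cause additional difficulties. Section 4 treats a degenerate case in which almost every agent must receive exactly two items. Section 5 reduces all instances to these two cases.

## 2 Preliminaries

We use the model of [3]. An *allocation* gives pairwise disjoint sets of vertices of $G=(V,A)$ to the agents. An agent holding the set $X$ has satisfaction $|\bigcup_{v\in X}\operatorname{succ}[v]|$. Its dissatisfaction is $|V|$ minus this number.

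> **CG Min-Max Dissatisfaction**
>
> **Input:** A directed acyclic graph $G$ and integers $k$ and $d$.
>
> **Question:** Can the vertices be allocated to $k$ agents so that no dissatisfaction exceeds $d$?

**Observation 4.** *For a disjoint union of out-paths, shortening every longer path to its top $k$ vertices does not change the optimal maximum dissatisfaction.*

*Proof.* On a path with at least $k$ vertices, order the agents by their best item and give them the top $k$ vertices in this order. Nobody is worse off, and everybody dominates all deeper vertices. ∎

**Rows and columns.** A *system* is a finite list of *rows*, each a finite multiset of positive integers called *entries*. Its *total* is the sum of all entries. A *column* is a set of entries from distinct rows. It is *exact* if its sum is $T$. A *$(k,T)$-cover* consists of $k$ disjoint columns with sums at least $T$. A *$T$-partition* is a partition of all entries into exact columns.

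The *staircase of length $a$* is $[a]=\{1,\dots,a\}$. A *rough staircase of length $a$* is $[a]$ together with at most one further entry, which is at most $a$. Every positive integer is the total of a rough staircase. For a union of out-paths, satisfaction $T$ is attainable exactly when the corresponding staircases have a $(k,T)$-cover.

Besides standard facts about bipartite matchings and edge colourings [12], we use two known theorems.

**Theorem 5** (Wang and Wang [14]; see also [15, Theorem 1.1.3]). *Consider finitely many probability distributions with non-increasing densities on their supports $[l_i,u_i]$, whose means add up to $s$. If $u_i-l_i\le s-\sum_jl_j$ for all $i$, then they have a coupling with constant sum.*

Call a measure *decreasing* if it consists of an atom at $0$ and a non-increasing density on $(0,\infty)$; either part may vanish. We need the following consequence.

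> **(W)** Let $\mu_1,\mu_2,\dots$ be decreasing measures of equal positive mass, supported in $[0,\nu_i]$, where $\nu_i\le1$ and $\sum\nu_i<\infty$. If their normalized means add up to $1$, then they are the marginals of a measure on $\{\sum x_i=1\}$.

To see this, spread the atoms of the first $R$ measures over $[0,R^{-2}]$. Replace the other measures by one uniform measure starting at $0$ with the same total mean. Apply Theorem 5 and take a weak limit as $R\to\infty$.

**Theorem 6** (Kahn [6]). *For all $R$ and $\varepsilon>0$ there is $\alpha>0$ such that the following holds. Let $\omega$ be a fractional matching in a hypergraph with edges of size at most $R$. If the edges containing any two given vertices have total weight at most $\alpha$, then there is a matching with at least $(1-\varepsilon)\sum_E\omega(E)$ edges.*

## 3 A general partition theorem for staircases

We consider sequences of systems with $T\to\infty$. Missing rows are regarded as empty.

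**Theorem 7.** *Consider a sequence of systems $M_1,M_2,\dots$ with total $kT$, where $k$ is an integer and $k/T\to\kappa\in(0,\infty)$. Suppose each row has at most $k$ entries and each entry is at most $T$. Suppose also that there are reals $\nu_1\ge\nu_2\ge\dots\ge0$ with finite sum such that:*

- **(A1)** *$\sum_i|M_i\,\triangle\,[\lfloor\nu_iT\rfloor]|=o(T)$;*
- **(A2)** *$0<\nu_i<1$ for some $i$;*
- **(A3)** *for some $\delta>0$, entries above $(1-\delta)T$ occur only in rows with $\nu_i=1$, and for $1\le j<\delta T$ the number of rows containing $j$ exceeds the number of entries equal to $T-j$.*

*Then all but finitely many of the systems have a $T$-partition.*

By (A1), $\sum\nu_i^2=2\kappa$ and $\nu_i\le\min\{1,\kappa\}$. Call row $i$ *full* if $\nu_i=\kappa$. We have
$$\sum_{i\ge2}\nu_i\ \ge\ 2\kappa/\nu_1-\nu_1\ \ge\ 1,$$
and equality throughout would contradict (A2). Hence we can fix $r\ge3$ such that $\nu_r>0$, $\nu_2+\dots+\nu_r>1$, and $[r]$ contains all full rows and a row with $\nu_i<1$. Put
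$$P=\Big\{x\in\prod_{i\le r}(0,\nu_i):\ \sum x_i=1\Big\}.$$
The $i$-th projection of $P$ is all of $(0,\nu_i)$. We pad vectors with zeros when needed and use the maximum norm. Neighbourhoods of points of $P$ are taken within its hyperplane.

### 3.1 Fractional partitions with room to spare

Let $\mu_i$ be Lebesgue measure on $(0,\nu_i)$ plus an atom of mass $\kappa-\nu_i$ at $0$. A *fractional partition* is a measure on $\{\sum x_i=1\}$ with marginals $\mu_i$. A closed segment in $\overline P$ is *oblique* if none of $x_1,\dots,x_r$ is constant on it. It is *reservable* if some fractional partition dominates a positive multiple of its length measure.

**Lemma 8.**

*(a) There is a set $U$, equal to $P$ or to $P$ minus one point, such that each point of $U$ has a neighbourhood in which all oblique segments are reservable.*

*(b) For each $\delta'>0$ there are $\eta>0$ and a fractional partition in which the points with exactly two nonzero coordinates have marginal densities at most $1-\eta$ on $(\delta',1)$.*

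*Proof.* Call a measure $\psi$ on $\overline P$ *removable* if subtracting its marginals from the $\mu_i$ leaves decreasing measures with step densities. A number $u\in(0,\nu_i]$ is *free in row $i$* if, for some removable $\psi$, the remaining density in row $i$ jumps down at $u$. Thus $\nu_i$ is free. By averaging, one $\psi$ serves any finite set of free numbers, and we may assume that it leaves at least half of every $\mu_i$.

By (W), an oblique segment is reservable if the right endpoints of its projections are free. We therefore look for free numbers. Below, $I$ denotes a subset of $[r]$ containing all full rows.

*Box rule.* For $i\in I$, let $u_i$ be free and let $0\le l_i<u_i$. Put $\sigma=\sum_Iu_i-1$. If the lengths $u_i-l_i$ are at most $\sigma$ and add up to $2\sigma$, then every positive $l_i$ is free. Indeed, Theorem 5 couples the uniform distributions on the intervals $[l_i,u_i]$ with sum $1$, and we can add a small multiple of this coupling to $\psi$.

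*Completion rule.* If $x\in\overline P$ has support $I$ and all its nonzero coordinates except $x_i$ are free, then so is $x_i$. For $\sigma=\nu_i-x_i>0$, apply the box rule to $[x_i,\nu_i]$ and to the intervals $[x_j-\sigma x_j/(1-x_i),\,x_j]$, $j\ne i$.

**Claim.** *Suppose $|I|\ge3$ and there are free numbers $u_i<1$, $i\in I$, with $1<\sum u_i<2$. Then all coordinates of all points of $P$ are free.*

Call a number *interior* if it has a neighbourhood of free numbers. We have $0<\sigma<1$ and $\sum_I\min\{u_i,\sigma\}>2\sigma$. The latter follows by distinguishing whether none, one or several of the $u_i$ are at least $\sigma$. So the box rule applies with all lengths strictly below $\min\{u_i,\sigma\}$, and the resulting $l_i$ are interior.

Lower the coordinates from $u_i$ to $l_i$, one after another, until their sum is $1$. The first coordinate is lowered completely, and at most one stops halfway. By the completion rule, we obtain a point whose nonzero coordinates are all free, and one of them is interior.

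Now raise the interior coordinate slightly and lower any other one. The completion rule shows that the lowered value is free. Hence some point with support $I$ has only interior nonzero coordinates. Moving a small amount into a new coordinate enlarges $I$ in the same way. So some $x\in P$ has only interior coordinates.

Let $F_i$ be the maximal open interval of free numbers around $x_i$, and suppose $P\not\subseteq\prod F_i$. Since $r\ge3$, a generic segment in $P$ that leaves $\prod F_i$ does so at a point where exactly one coordinate is an endpoint of its interval. By the completion rule this endpoint is interior, a contradiction. This proves the claim.

Suppose first that some row with $\nu_i>0$ is not full. We find the numbers $u_i$ as follows.

- If $\nu_1=1$, then no row other than row $1$ is full. Choose $j\le r$ with $\nu_j<1$. By the completion rule, $1-\nu_j$ is free in every row with $\nu_i=1$. Take $u_1=1-\nu_j$ and $u_j=\nu_j$. In a third row $h$ take $\nu_h$ if $\nu_h<1$, and $1-\nu_j$ otherwise.
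- If $\nu_1<1$, start with the full rows, whose $\nu_i$ add up to less than $2$. Add rows until the sum exceeds $1$. If there are now at least three rows, take $u_i=\nu_i$. If there are just two, say $i$ and $j$, then $1-\nu_j$ is free in row $i$. Take $1-\nu_j$, $\nu_j$, and $\nu_h$ for a third row $h$.

Thus every oblique segment in $\overline P$ is reservable, which gives (a). For (b), use the same argument with $r$ so large that $\nu_{r+1}\le\delta'$. For each $i\le r$, reserve an oblique segment from a point of $P$ with $x_i<\delta'$ to a point with $x_i=\nu_i$. Then average the resulting fractional partitions.

Finally, suppose all rows with $\nu_i>0$ are full, so that $\kappa=2/r$. Then (b) is trivial. Let $\mu'_1$ be Lebesgue measure on $(\kappa/2,\kappa)$. For $2\le i\le r$, let $\mu_i'$ have density $\frac12+\frac1{2r-2}$ on $(0,\kappa/2)$ and $\frac12-\frac1{2r-2}$ on $(\kappa/2,\kappa)$. These measures have equal masses, and their means add up to $1$. Each $\mu_i$ is the sum of $\mu_i'$ and its reflection under $x\mapsto\kappa-x$, and this reflection preserves the hyperplane.

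Shift $\mu'_1$ down by $\kappa/2$. The required sum becomes $(r-1)\kappa/2\ge\kappa$. After rescaling, (W), both rules and the claim apply to the $\mu'_i$, with the free numbers $u_i=\kappa/2$. This proves (a) at the points with $x_1>\kappa/2$. By symmetry, it holds at every point of $P$ except $(\kappa/2,\dots,\kappa/2)$. ∎

### 3.2 An almost complete partition with an absorber

**Constants.** Decrease $\delta$ so that $\delta<1/2$ and $(r+1)\delta<\kappa-\nu_i$ for every row $i\le r$ that is not full. For $x\in[0,1-\delta]$ and any row $h$, consider the numbers
$$y_j=\frac{(1-x)\,\nu_j}{\sum_{i\in[r]\setminus\{h\}}\nu_i}\qquad(j\in[r]\setminus\{h\}). \tag{2}$$
They lie in fixed compact subintervals of $(0,\nu_j)$. The set $U$ is open and connected. So we can choose a compact connected set $C_0\subset U$ and a point $x^*\in C_0$ such that the $j$-th projection of $C_0$ contains all these $y_j$. Let $C\subset U$ be a compact neighbourhood of $C_0$.

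Let $(\lambda_1,\dots,\lambda_r)=(1,2,\dots,r-1,-\binom r2)$, with indices modulo $r$. These numbers add up to zero, and no two are equal or opposite. By Lemma 8(a), there are finitely many points $\bar p\in U$, each with distinct coordinates and with a radius $\rho>0$, such that the balls of radius $\rho/2$ around them cover $C$ and all segments
$$\{(\bar p_i+\lambda_{i+j}z)_{i\le r}:\ |z|\le\rho\},\qquad j\in[r],$$
lie in $P$ and are reservable. Let $J$ be the sum of the measures $dz$ on these segments.

Choose $\delta'>0$ so that all coordinates on the segments lie in $(2\delta',1-2\delta')$. By averaging, there are $\eta\in(0,1)$ and a fractional partition $\varphi\ge\eta J$ as in Lemma 8(b). Finally, fix $\theta>0$ sufficiently small in terms of $r$, the radii, and the distance from $C_0$ to the complement of $C$.

**Units.** Let $\Lambda>4r^8$ be a common multiple of the $\lambda_s$. Let $W$ be the set of vectors $w\in\mathbb Z^r$ with sum zero and $0\le w_1,\dots,w_{r-1}<\Lambda$. Round each $T\bar p$ to an integer vector with sum $T$. Its translates by $W$ are called *centres*.

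For a centre $p$ and an integer $|z|\le\rho T$, the *unit* $(p,z)$ consists of the entries $p_i+\lambda_sz$ of row $i$, for all $i,s\in[r]$. It splits into the $r$ exact columns
$$(p_i+\lambda_{i+j}z)_{i\le r},\qquad j\in[r].$$

Units make prescribed columns available. Let $x\in\mathbb Z^r$ have sum $T$ and put $z_h=x_h-p_h$, so that $\sum z_h=0$. Suppose the units $(p,z_1),\dots,(p,z_r)$ are disjoint and their columns belong to our current family of columns. Their union also splits into the exact columns
$$(p_i+\lambda_sz_{i+j})_{i\le r},\qquad s,j\in[r],$$
and one of these is $x$. We *release* $x$ by switching to this second splitting and then discarding the column $x$. This uncovers the entries of $x$ and no others.

**Patterns.** A *pattern* is a list of at most $2r$ affine maps $X_j$ from a common lattice $\mathbb Z^b$ to $\{x\in\mathbb Z^r:\sum x_i=T\}$ such that:

- each $X_j$ has rank $r-1$, and $X_j(0)/T\in C$;
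- no two of the maps agree identically in any coordinate.

The linear parts come from a fixed finite list, namely those used in Section 3.3. A *realization* is a point $u$ with $\|X_j(u)-X_j(0)\|\le\theta T$ for all $j$, together with pairwise disjoint units that allow all the $X_j(u)$ to be released.

**Lemma 9.** *There is $\gamma>0$ such that the following holds for every $\varepsilon>0$ and all large $T$. There is a family of at least $k-\varepsilon T$ disjoint exact columns, each meeting all full rows, in which every pattern has at least $\gamma T$ realizations with pairwise disjoint units.*

*Proof.* By (A1), we may work with the rows $[\lfloor\nu_iT\rfloor]$ and delete $o(T)$ columns afterwards. Choose $R\ge r$ with $\sum_{i>R}\nu_i<\varepsilon/5$. We ignore the rows after $R$ and the part of $\varphi$ that uses them.

*Pairs and units.* For an integer $x<T/2$, the *class* of $x$ consists of all entries equal to $x$ or $T-x$. Give the pair formed by $x$ in row $i$ and $T-x$ in row $j\ne i$ the weight
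$$T\cdot\varphi\{y:\ y\text{ has support }\{i,j\},\ |Ty_i-x|<1/2\}.$$
In each class this is a fractional matching of a bipartite graph, and so a convex combination of matchings. Independently for each class, choose a random matching with these edge probabilities and use its edges as columns.

For $x>\delta'T+1$ all loads are at most $1-\eta$. We can therefore arrange that, with probability $\eta$, such a class is declared *open* and receives the empty matching.

A *role* is a pair $(p,s)$ of a centre and an index $s\in[r]$. In an open class, each entry of the first $r$ rows independently receives at most one role, each role having probability $\xi$. Here $\xi>0$ is a small constant, independent of $\varepsilon$, with $q:=|W|(\eta\xi)^{r^2}\le\eta$. A unit $(p,z)$ is *active* if each of its entries $p_i+\lambda_sz$ has the role $(p,s)$. Active units are disjoint, and we add their columns to the family.

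*Realizations.* Fix a pattern. For each $j$ choose a point $\bar p$ within $\rho/2$ of $X_j(0)/T$, and one of its centres $p$. To release $X_j(u)$ we need, in row $i$, the entries
$$p_i+\lambda_s\big(X_j(u)_h-p_h\big),\qquad s,h\in[r]. \tag{3}$$
These are nonconstant affine functions of $u$. We claim that the centres can be chosen so that no two functions in the same row are identical.

For the same $j$, their linear parts differ, because $X_j$ has rank $r-1\ge2$. For different $j$, two functions with $(s,h)=(1,i)$ differ by the definition of a pattern. Every other function depends on the translate $w$ through the nonzero linear form $w_i-\lambda_sw_h$. Each of the at most $4r^8$ possible identities therefore excludes at most a fraction $1/\Lambda$ of the choices of centres. This proves the claim.

Restrict $u$ to the multiples of a bounded integer vector along which the functions (3) remain nonconstant, and remain distinct within each row. For all but $O(1)$ multiples, the entries (3) are distinct and differ from $T/2$. Each class is met by $O(1)$ multiples. Hence there are $\Omega(T)$ permitted values of $u$ that involve disjoint sets of classes. Independently, each has all its units active with probability at least $(\eta\xi)^{2r^4}$.

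There are polynomially many patterns. By Chernoff's bound, with probability $1-o(1)$ each has $2\gamma T$ disjoint realizations, where $\gamma$ does not depend on $\varepsilon$ or $R$.

*The remaining entries.* In this part, implied constants may depend on $\varepsilon$. An entry $v$ *survives* if it lies in no chosen pair and no active unit. Let $\chi_v$ be the indicator of this event and $\sigma_v$ its probability.

All but $O(1)$ units have their entries in distinct classes, and these are active with probability exactly $(\eta\xi)^{r^2}$. Each coordinate of $w\in W$ is equidistributed modulo each $\lambda_s$. So, with $O(1)$ exceptions, an entry $v$ lies in an active unit with probability $q$ times the marginal density of $J$ at $v/T$.

Let $\varphi'$ be the part of $\varphi-qJ$ with at least three nonzero coordinates. It follows that, with $O(1)$ exceptions, $\sigma_v$ is at least the average marginal density of $\varphi'$ between $(v-\frac12)/T$ and $(v+\frac12)/T$.

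For each support $I$, convolve the corresponding part of $\varphi'$ with a continuous density on very small zero-sum vectors in $\mathbb R^I$. This gives a continuous density $f_I$ with respect to $|I|-1$ of the coordinates. The marginals change arbitrarily little in $L^1$. Give each exact column $E$ with support $I$ the weight $\omega(E)=T^{2-|I|}f_I(E/T)$. Any two entries then lie in columns of total weight $O(1/T)$.

By convergence of Riemann sums, we can discard weight at most $\varepsilon T/5$ so that the load at each $v$ is at most $\sigma_v$, and so that $\sigma_v$ is bounded away from zero wherever the load is positive.

Call two entries *linked* if their survival depends on a common class. Each entry is linked to $O(1)$ others. Discard the columns containing two linked entries; their total weight is $O(1)$. Now put
$$\omega'(E)=\omega(E)\prod_{v\in E}\chi_v/\sigma_v.$$
Then $\mathbb E\,\omega'(E)=\omega(E)$. The load of $\omega'$ at $v$ is at most
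$$Y_v=\sigma_v^{-1}\sum_{E\ni v}\omega(E)\prod_{u\in E\setminus\{v\}}\chi_u/\sigma_u .$$
This has mean at most $1$. Its variance is $O(1/T)$, since each term is correlated only with terms of total weight $O(1/T)$. Hence $\mathbb E\sum_v\max\{Y_v-1,0\}=O(\sqrt T)$. Removing the excess loads leaves a fractional matching on the surviving entries, and Theorem 6 applies to it. Add the resulting columns to the family.

The pairs, the units and these last columns account for the three parts of $\varphi$, whose mass is $\kappa$. So the expected number of columns is at least $(\kappa-\frac45\varepsilon)T$. The number is always $O(T)$, so some outcome has both enough columns and enough realizations. All columns meet all full rows, because $\mu_i$ has no atom when row $i$ is full. ∎

### 3.3 Completing the partition

*Proof of Theorem 7.* Start with the family from Lemma 9. Call a quantity *small* if it is at most $f(\varepsilon)T$ for large $T$, where $f(\varepsilon)\to0$ as $\varepsilon\to0$. We shall alter only a small number of columns. Since $\gamma$ is independent of $\varepsilon$, every pattern can still be realized whenever we need it, provided $\varepsilon$ was chosen small enough.

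Let $L$ be $k$ minus the current number of columns. The uncovered entries have total $LT$. For every $\zeta>0$, their number is at most $L/\zeta+T\sum_i\min\{\nu_i,\zeta\}+o(T)$. So it is small whenever $L$ is.

**Step 1: High entries.** Call an entry *high* if it exceeds $(1-\delta)T$. An uncovered entry $T$ forms a column by itself. Suppose a high entry $T-j$ is uncovered. By (A3), at least two rows contain an entry $j$ that is not in a column $\{j,T-j\}$. Take such an entry from a row other than that of $T-j$, discard its column if it has one, and form the pair.

This does not increase $L$. There are two possibilities.

- The discarded column contained a high entry. Then it also contained a third entry, so the number of uncovered entries grows, while the number of uncovered high entries is unchanged.
- Otherwise, the number of uncovered high entries drops, and the number of uncovered entries drops by at most two.

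Since the number of uncovered entries is always small, all high entries are covered after a small number of steps.

Every column still meets all full rows. Indeed, if there are both a high entry and a full row, then $\kappa=1$, and row $1$ is the only full row and the only row with high entries.

**Step 2: Equal numbers in all rows.** Let $a_i$ be the number of uncovered entries in row $i\le r$. For a full row, $a_i=|M_i|-(k-L)\le L$. For any other row, the choice of $\delta$ gives at least $\delta T/2$ columns that avoid both this row and all high entries. Discarding one of them decreases $a_i-L$ and increases no $a_j-L$. After a small number of such steps, $a_i\le L$ for all $i\le r$.

Add $L-a_i$ uncovered dummy entries of value $0$ to each row $i\le r$. For each entry $x$ that is now uncovered, say in row $h$, release columns $X_j$, $j\in[r]\setminus\{h\}$, subject to
$$\sum_j(X_j)_j=T-x.$$
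By (2), this equation has an integer solution with every $X_j$ within $O(1)$ of $TC_0$. Its integer solutions form a pattern, since $r\ge3$ and there are at least two columns $X_j$. Combine $x$ and the entries $(X_j)_j$ into an exact column.

Afterwards, forget the dummy entries. Exactly $k-|M_i|$ columns avoid row $i$, for each $i\le r$. So each of the first $r$ rows has exactly $L$ uncovered entries, for the new value of $L$, and the other rows have none.

**Step 3: Tuples with small errors.** A *tuple* consists of one uncovered entry from each of the first $r$ rows. Its *error* is its sum minus $T$.

Suppose an uncovered entry $x$ of row $i$ is not yet in a tuple and $|x-Tx_i^*|>3\theta T$. It lies within $2\theta T$ of the $i$-th projection of $TC_0$. Choose a point of $TC_0$ whose $i$-th coordinate is $x$ moved by $3\theta T$ towards $Tx^*_i$. Release a column within $2\theta T$ of this point, and exchange its $i$-th entry with $x$. This gives a tuple with error at most $5\theta T$ in absolute value, and an entry at least $\theta T$ closer to $Tx^*_i$.

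After $O(1/\theta)$ repetitions per entry, group the remaining entries into tuples arbitrarily. Now all uncovered entries are in tuples. Each tuple lies within $O(\theta T)$ of $TC_0$. The errors are at most $3r\theta T$ in absolute value and add up to zero. Here and below, the constants in $O(\theta T)$ depend only on $r$.

**Step 4: Moving a tuple.** Let $D$ be a tuple. Let $D^*$ be an integer vector with the same sum and with $D^*_h=D_h$ for some $h$. Suppose both lie within $O(\theta T)$ of a point of $TC_0$.

Form an array indexed by $\mathbb Z_r\times\mathbb Z_r$ in which cell $(a,b)$ belongs to row $a+b$ of the system. Put $D$ on the horizontal line $a=0$ and $D^*$ on the vertical line $b=h$. Fill the other cells with integers so that every other horizontal or vertical line has sum $T$. This prescribes the margins of an $(r-1)\times(r-1)$ matrix, and they are consistent because $D$ and $D^*$ have the same sum. We can keep every line within $O(\theta T)$ of $D$.

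To the horizontal lines $a\ne0$ we may add any integer $(r-1)\times r$ matrix with zero margins. Regard the cells of this matrix as linear functions on the space of such matrices. Two distinct cells are proportional only if $r=3$ and they lie in the same vertical line, in which case they are opposite. So the lines $a\neq0$ form a pattern. Release them, and use the vertical lines $b\ne h$ as new columns. This replaces $D$ by a tuple with the same error that lies within $\theta T$ of $D^*$.

Since $r\ge3$, every zero-sum vector is the sum of two zero-sum vectors of comparable size, one vanishing in coordinate $1$ and one in coordinate $2$. Two moves therefore bring a tuple within $2\theta T$ of any target with the same sum at distance $O(\theta T)$. Since $C_0$ is compact and connected, a bounded number of moves brings each tuple within $O(\theta T)$ of $Tx^*$. The targets are fixed in advance, so deviations do not accumulate.

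**Step 5: Cancelling errors.** Let $D$ and $D'$ be tuples near $Tx^*$ with errors $e>0$ and $e'<0$. We replace them by an exact column and a tuple with error $e+e'$.

If $D_1-D_1'=-e'$, exchange their first entries. Otherwise set up a move with $h=1$ for each tuple. The target of $D'$ is $D'$ itself. The target $D^*$ of $D$ has $D^*_2=D'_2+e$, with the third coordinate adjusted to keep the sum. Require the two zero-margin matrices to agree in the cell that holds the second coordinate of the target.

The two arrays together form a pattern. By the observation in Step 4, the only cells that could agree identically are the second coordinates of the two targets and, if $r=3$, their third coordinates. These differ by $e\ne0$ and by $-e'-(D_1-D_1')\ne0$, respectively.

Perform both moves and exchange the second entries of the resulting tuples. One becomes exact, and the other has error $e+e'$. Move it back towards $Tx^*$ as in Step 4.

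The largest absolute error never grows, and the errors add up to zero. So eventually all tuples are exact columns. Steps 2–5 used a bounded number of operations per uncovered or dummy entry, with a bound independent of $\varepsilon$. The number of altered columns is therefore small, as required. ∎

## 4 Staircases of nearly full length

If all $\nu_i$ are $0$ or $1$, almost all columns must be pairs and there is no room for units. We then think of a column $\{x,z,T-x'\}$ as a jump from $x$ to $x'$, paid for by an entry $z\ge x'-x$.

In a sequence of systems, call a family of rough staircases *sparse* if each interval $[x,2x]$ contains $O(1)$ of their lengths, counted with multiplicity. If the longest has length $c$, the total of such a family has order $c^2$.

**Lemma 10.** *Let $c\to\infty$ and $1\le t=o(c)$. Let $\mathcal Z$ be a sparse family of rough staircases, the longest of length $c$, from which $O(t)$ entries have been deleted. Let the integer sources $a_1,\dots,a_t$ lie in an interval of length $c$, and likewise the integer sinks $b_1,\dots,b_t$. Suppose that $\Delta=\sum(b_i-a_i)$ is $\Omega(c^2)$ and is at most the total of $\mathcal Z$.*

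*Then, for large $c$, there are increasing integer sequences from $a_i$ to $b_i$ such that:*

1. *all inner points are distinct, and none is a source or a sink;*
2. *the jumps are paid for by distinct entries of $\mathcal Z$, each at least as large as its jump;*
3. *every first jump has length at least $c/5$ and is paid for by the longest staircase.*

*Proof.* In a staircase of length $a$, form the pairs $\{z,a+1-z\}$ whose members are distinct, present, and at least $t$. A *round* consists of $t$ pairs from one staircase. Call an entry *loose* if it is unpaired, or if its pair is left over when a staircase other than the longest is divided into rounds.

A staircase of length $a$ has $O(\min\{a,t\})$ loose entries. By sparseness, there are $O(t\log(2c/t))=o(c)$ in all. Let $B=o(c)$ be their number plus $4t$. Put $H=c+1$ and $q=\lceil B/t\rceil+60$, so that $tq=o(c)$.

We reserve $4tq$ pairs of the longest staircase, to be specified later. After making fewer than $t$ of its pairs loose, the others can be divided into rounds. The loose and reserved entries have total $o(c^2)<\Delta$. Drop rounds as long as the overall total stays at least $\Delta$. Then make one more round loose, and lower or discard its entries until the total is exactly $\Delta$.

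*Rounds.* Consider a round with pair sum $H'$ and smaller members $z_1<\dots<z_t$. It moves $t$ sequences by
$$Q+i\ \to\ Q+i+z_i\ \to\ Q+H'+i\qquad(i\in[t]).$$
The middle points are distinct and lie in $(Q+t,Q+H']$. Performed consecutively, the rounds take $Q+i$ to $Q+Z+i$ for some fixed $Z$, without collisions.

*Legs.* It remains to construct the $2t$ *legs*, from $a_i$ to $Q+i$ and from $Q+Z+i$ to $b_i$. Choose $Q$ so that all their lengths are within $2c$ of the mean length. Deal the loose entries to the legs cyclically, in decreasing order. Each leg receives fewer than $q$ of them, and the sums received differ by at most $c$. The remaining length of each leg is then within $3c$ of the mean remaining length, which is $2qH$.

Divide this remaining length into $q$ nearly equal *steps*. Place the loose jumps in distinct gaps between steps. There are $o(c)$ endpoints of steps. Shift each inner endpoint by $o(c)$, moving both ends of a loose jump together. Greedily, we can make these points distinct from one another and from the ends of all legs.

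The steps now have lengths $2H+e_j$, with $|e_j|\le H/10$ and $\sum e_j=0$. Number them cyclically so that all partial sums of the $e_j$ lie in $[-H/10,H/10]$. Then $e_j=g_j-g_{j-1}$ for integers $g_j\in[1,H/5+1]$.

For each $j$ choose an integer $z_j\in[3H/5,4H/5]$, and reserve the pairs $\{z_j,H-z_j\}$ and $\{z_j-g_j,H-z_j+g_j\}$. Carry out step $j$ by the four jumps
$$z_j,\qquad H-z_{j-1},\qquad H-z_j+g_j,\qquad z_{j-1}-g_{j-1}.$$
If the step starts at $p_j$, its inner points are
$$p_j+z_j,\qquad p_j+H+z_j-z_{j-1},\qquad p_j+2H+g_j-z_{j-1}.$$

Choose the $z_j$ in order. Each choice determines at most four new points, each of the form $\text{const}\pm z_j$. Points with the same sign belong to the same step and so are distinct. Hence only $o(c)$ values of $z_j$ cause a collision or require a repeated or unavailable pair, and a valid choice exists.

Finally, the first legs stay at or below $Q+t$, and the last legs stay above $Q+Z$. So they avoid the inner points of the rounds. ∎

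**Theorem 11.** *Fix $r\ge2$ and let $T\to\infty$. Consider systems made of staircases $M_i=[T-y_i]$, where $0\le y_1\le\dots\le y_r=o(T)$, and a sparse family of rough staircases of length $o(T)$. Suppose the total lies in $[kT,(k+1)T)$ and each row has at most $k$ entries. Then all but finitely many of the systems have a $(k,T)$-cover.*

*Proof.* Entries equal to $T$ form columns by themselves, so we may assume $y_1\ge1$. For $r=2$, this preserves $|M_1|,|M_2|\le k$: if one row has length $T$ then $k\ge T$, and if both do then $k\ge T+1$. For $r\ge3$ we do not use this bound.

**Case 1: $r=2$.** Let $X=\{y_2,\dots,T-y_1\}$ and $t=k-|X|$, so that $t\ge y_2-1$. If $t=0$, the pairs $\{x,T-x\}$ with $x\in X$ suffice.

Otherwise take as sources $1,\dots,y_2-1$, padded with zeros to $t$ numbers. Take as sinks $T-y_1+1,\dots,T-1$, padded with copies of $T$. Then $\Delta$ is $kT$ minus the totals of $M_1$ and $M_2$, and $\Delta\sim tT$. The short rows have total in $[\Delta,\Delta+T)$. Hence their maximum length $c$ satisfies $c^2=\Theta(tT)$. Since $c=o(T)$, we get $t=o(c)$.

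Apply Lemma 10. All inner points lie in $X$. A jump from $x$ to $x'$ gives a column consisting of $x\in M_1$, of $T-x'\in M_2$, and of the entry paying for the jump; zeros are omitted. Each unvisited $x\in X$ gives the pair $\{x,T-x\}$. These are $|X|+t=k$ columns.

**Case 2: $r\ge3$.** Put $y=y_r$. We use the fact that $K_{b,b}$ minus a matching has a perfect matching when $b\ge2$. First form the following pairs.

- For $j<y$, pair the at most $r-1$ entries $T-j$ with entries $j$. We may prescribe one row whose entry $j$ is left over. As numbers, the leftovers form the staircases $[y_i-1]$, $i\le r$. We assign the prescribed leftovers to $[y_r-1]$.
- For $y\le x<T/2$, form $r$ pairs $\{x,T-x\}$.
- If $T$ is even, pair up the entries $T/2$.

Let $\beta\in\{0,1\}$ be the number of spare entries $T/2$. Suppose $\tau\ge1$ columns are still missing, and put $t=2\tau-\beta$. The short rows and the staircases $[y_i-1]$ form a sparse family with total in $[tT/2,\,tT/2+T)$. As before, its maximum length $c$ satisfies $c^2=\Theta(tT)$ and $t=o(c)$. As its longest member we may take a short row or $[y_r-1]$.

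If $y\le c/5$, let all sources be $0$. Otherwise delete $y-t,\dots,y-1$ from $[y_r-1]$ and use them as sources. We prescribe that these sources come from $M_2$, and that the rest of $[y_r-1]$ comes from $M_1$.

Let the sinks be $\lfloor T/2\rfloor-i$, $i\in[t]$. Together with the spare entry, if any, these are $2\tau$ consecutive numbers. Group them into consecutive pairs $x,x'$. The numbers $T-x-x'$ are distinct and lie in $[1,4\tau+1]$. Delete them from the longest staircase and keep them for $\tau$ *final columns* $\{x,x',T-x-x'\}$.

Now $\Delta$ equals $tT/2$ minus the sum of the deleted entries, so Lemma 10 applies. By property 3, all inner points and sinks lie in $[y,T/2)$. At each such point $x$, give up one of the $r$ pairs. Use its entry $T-x$ for the incoming jump, and its entry $x$ for the outgoing jump or the final column. These two entries may come from any of the long rows, because the remaining $r-1\ge2$ entries on each side can still be paired.

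Since $r\ge3$, we can thus choose the entries of each new column from distinct rows. A nonzero source and the entry paying for its first jump lie in different rows by construction. Each inner point or sink costs one pair and yields one column, and the final columns supply the missing $\tau$. ∎

## 5 Polynomial solvability on out-paths

Several rows *simulate* a row $M$ if their entries can be partitioned into columns whose sums form the multiset $M$. If we replace these rows by $M$, every cover of the new system gives a cover of the old one.

**Lemma 12.** *There is $n_0$ such that any two rough staircases with lengths $n_0\le\ell\le\ell'\le2\ell$ simulate a rough staircase whose length lies between $\ell'$ and $2\ell'$.*

*Proof.* Write their total as $a(a+1)/2+e$ with $0\le e\le a$. Then $\ell'\le a\le2\ell'$. Put $k=T=a+1$ and add the row consisting of $[a]$ and one entry $T-e$. The three rows have total $kT$.

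If there were arbitrarily large counterexamples, a subsequence would satisfy (A1) and (A2) with $\nu_1=1$ and $0<\nu_3\le\nu_2<1$. Condition (A3) holds as well: for small $\delta$, three rows contain each $j<\delta T$, and at most two entries equal $T-j$. So Theorem 7 gives a $T$-partition. Each of its $k$ columns contains an entry of the added row. Deleting that row leaves the sums $1,\dots,a$ and $e$, a contradiction. ∎

**Theorem 13.** *There is $N_0$ such that the following holds for all integers $k,T\ge N_0$. Every system of staircases with lengths at most $\min\{k,T\}$ and total $S\ge kT$ has a $(k,T)$-cover.*

*Proof.* Suppose there are counterexamples with $N=\min\{k,T\}\to\infty$. By increasing $k$ or $T$, we may assume $0\le S-kT<N$. We apply three reductions. Each preserves $N$ and $S-kT$, and the reduced system still has no cover.

**Long rows.** Suppose at least ten rows are longer than $T/2$. Take two of them, $[a]$ and $[b]$. As in the known constructions for a single interval [2, 13], form the columns $\{x,T-x\}$ for $T-b\le x\le a$, omitting zeros. Decrease $k$ accordingly. What remains of the two rows are staircases shorter than $T/2$. The other long rows have total above $T^2$, so we still have $k\ge T$. Repeat until at most nine long rows remain.

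**Short rows.** Fix an integer $q$ so large that, for each $\ell<n_0$, we can write
$$q\,\ell(\ell+1)/2=a(a+1)/2+e,\qquad 0\le e\le a,\quad n_0\le a\le q/\ell-1.$$
Then $q$ copies of $[\ell]$ simulate a rough staircase of length $a$. Indeed, take bins with capacities $1,\dots,a,e$ and insert the entries larger than $1$ one at a time. The free capacity is always at least $q\ge\ell(a+1)$, so each entry fits somewhere. Fill up the bins with the ones. The bipartite multigraph between values and bins has maximum degree $q$. A proper $q$-edge-colouring assigns the entries of each bin to distinct rows.

Use this until only $O(1)$ rows are shorter than $n_0$. Then apply Lemma 12 as long as two rows have lengths in $[n_0,N/5]$ within a factor two of each other. All new rows have length at most $2N/5$. At the end, the rows of length at most $N/5$ form a sparse family.

**Medium rows.** Call a row *medium* if its length lies in $(N/5,T/2]$. We maintain a *carry row* with at most six entries, initially empty.

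Suppose there are at least $200$ medium rows. Take $100$ of them together with the carry row. Write their total as $mN+e$ with $0\le e<N$, so that $2N\le m=O(N)$. From one of these medium rows remove at most six entries with sum $e$. They form the new carry row.

- If $N=T$, partition the rest of the group into $m$ columns of sum $T$, and decrease $k$ by $m$.
- If $N=k<T$, partition it into $k$ columns of sum $m$, and decrease $T$ by $m$. These columns will be added to those of a cover of the reduced system. Enough of them avoid the row from which the carry was taken, since that row had at most $k$ entries.

For large $N$, these partitions exist. Otherwise a subsequence of failures would contradict Theorem 7. Conditions (A2) and (A3) hold here because every entry is at most half the column sum, and the medium lengths are proportional to it.

The remaining medium rows have total above $2N^2$. So the decreased parameter is still at least $2N$, and the medium rows stay medium. Repeat until fewer than $200$ remain.

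**The reduced system.** Its total is $O(N^2)$, so $k$ and $T$ both have order $N$. Sort the rows by length, with the carry row last. Pass to a subsequence on which $k/T\to\kappa$ and the length of each row $i$, divided by $T$, tends to a limit $\nu_i$. The lengths decay geometrically, and there are $O(\log T)$ extra entries. Hence $\sum\nu_i<\infty$ and (A1) holds. Rows with $\nu_i=1$ are staircases without an extra entry.

Suppose $0<\nu_j<1$ for some $j$. Lower or delete $O(1)$ of the largest entries of row $j$ to make the total exactly $kT$. For small $\delta$, every number below $\delta T$ occurs in row $j$ and in all rows with $\nu_i=1$. This gives (A3), and Theorem 7 yields a cover.

Otherwise every $\nu_i$ is $0$ or $1$. Then there are no medium rows, so the carry row is empty. The number of rows with $\nu_i=1$ is $\sum\nu_i^2=2\kappa>0$. It is at least two, since $\kappa\ge\nu_1$. Theorem 11 yields a cover.

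In both cases we have a contradiction. ∎

*Proof of Theorem 2.* If an agent has satisfaction at least $T$, then its items contribute at least $T$ to the sum in (1). So (1) is necessary.

Conversely, assume (1). Give each item of value above $T$ to an agent of its own, and suppose $k'>0$ agents remain. The remaining staircases have lengths at most $T$ and total at least $k'T$. If $k'=k$ or $k'\ge T$, Theorem 13 applies.

Otherwise at least two paths were longer than $T$, because a single such path would leave $k'\ge T$. Two copies of $[T]$ provide $T+1>k'$ exact columns. ∎

*Proof of Corollary 3.* The total satisfaction is at most $S$, and Theorem 2 applies with $T=\lfloor S/k\rfloor$. We may assume that each agent holds at most one item from each path. Give every unallocated item to an agent that has no item from its path. The total satisfaction is then $S$. ∎

*Proof of Theorem 1.* Shorten the paths as in Observation 4, and put $T=|V|-d$ for the shortened graph. If $T\le0$, accept. If $k,T\ge N_0$, test (1). If $k<N_0$, use the algorithm for out-forests with a constant number of agents [3, Theorem 8].

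It remains to treat $1\le T<N_0$. Each item of value at least $T$ may be given to an agent of its own. Every remaining path has fewer than $T$ vertices. Process these paths by dynamic programming. A state records how many agents have each satisfaction $0,\dots,T$, where larger values count as $T$. There are at most $(k+1)^{N_0}$ states, and each path allows a bounded number of transitions from each state. ∎

Trying all $d\le|V|$ gives the optimal value.

## 6 Conclusions

For disjoint out-paths, CG Min-Max Dissatisfaction is polynomial for any number of agents. When the number of agents and the required satisfaction are both large, the only obstruction is the counting bound (1), applied after shortening the paths.

Our proof obtains $N_0$ by compactness. We therefore give no explicit bound on it, or on the degree of the polynomial in Theorem 1. We know of no instance in which the criterion (1) fails, and conjecture that Theorem 2 holds with $N_0=1$. We have also not shown that an optimal allocation can be constructed in polynomial time.

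Finally, three out-paths no longer stand in the way of the parameterized question raised in [3]. It would be interesting to know whether the problem is fixed parameter tractable in the number of path modules and independent set modules alone.
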